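# On Outperforming Exact Solutions of Discretized Minimax Problems using Exponential Smoothing

Claude

*Autonomous unpublished manuscript*

This paper considers finite minimax problems obtained by sampling a semi-infinite problem on a grid, and asks which smoothing precision best recovers the semi-infinite solution. We find that smoothing can remove discretization error. With $N$ Chebyshev points per coordinate, the exact solution of the finite problem may have error of order $1/N$. For every analytic, strongly convex problem and almost every linear perturbation of it, a suitably smoothed solution has error $O(\log^2N/N^2)$, however degenerate the active set is. For nondegenerate problems, the sharp order is $\log N/N^2$. For such problems we also present an algorithm that combines smoothed solutions on one grid, with precision parameters at most $N$, and has error $O(e^{-cN})$. No method based on the same functions can guarantee a faster than geometric rate. We give corresponding upper bounds for equally spaced grids.

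**Key Words.** Finite minimax, semi-infinite minimax, exponential smoothing, discretization error, extrapolation.

## 1 Introduction

Finite minimax problems with many functions often originate in semi-infinite problems of the form

$$(SP)\quad \min_{x\in\mathbb R^d}\Psi(x),\qquad \Psi(x)\triangleq\max_{y\in Y}\phi(x,y),$$

where $Y\triangleq[-1,1]^r$ and $\phi$ is smooth. A grid $\{y_1,\dots,y_q\}\subset Y$ with $N$ points per coordinate defines the functions $f^j\triangleq\phi(\cdot,y_j)$ and the problem

$$(P)\quad \min_{x\in\mathbb R^d}\psi(x),\qquad \psi(x)\triangleq\max_{1\le j\le q}f^j(x).$$

Exponential smoothing [1–4] with precision parameter $p>0$ then replaces $(P)$ by

$$(P_p)\quad \min_{x\in\mathbb R^d}\psi_p(x),\qquad \psi_p(x)\triangleq\frac1p\log\sum_{j=1}^q\exp(pf^j(x)).$$

We assume that $\phi$ is strongly convex in $x$, and denote the solutions of the three problems by $\bar x$, $x_{\infty,N}$, and $x_{p,N}$.

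The two approximations are usually treated as separate sources of error. Pee and Royset [1] measure the smoothing error against $(P)$ and choose $p$ to balance it against ill-conditioning. The algorithms in [3, 4] drive $p$ to infinity. The discretization error is studied in [5, 6]: under quadratic growth and on suitable grids, it is $O(1/N^2)$ in value and $O(1/N)$ in the solution. In [7], a computing budget is divided between discretization and optimization. Adding the errors gives

$$\|x_{p,N}-\bar x\|^2=O\big(1/N^2+(\log q)/p\big),$$

which suggests that only computing cost keeps us from setting $p=\infty$.

This paper asks whether that is so. *If computation were free, would one want to solve $(P)$ exactly?* We have not seen the question raised, and in general the answer is no.

First, we consider a single precision parameter. With $p$ of order $N^2/\log N$, the distance to $\bar x$ drops from $1/N$ to $1/N^2$, up to logarithms. This holds for every analytic problem after almost every linear perturbation, even when a continuum of indices is active. We show that the qualifier "almost every" cannot be removed. For nondegenerate problems, we determine the exact worst-case order.

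Second, we consider several precision parameters. For nondegenerate problems, a linear combination of solutions of $(P_p)$ with $N/2\le p\le N$ converges geometrically in $N$. A tolerance $t$ therefore requires only $p=O(\log(1/t))$, and the Armijo Gradient Method reaches it with polylogarithmic work. Combining the bounds of [1] and [5] instead gives work $t^{-1-r/2}$, up to logarithms, for the same error in value.

High accuracy in $(SP)$ is also available by other means. Local reduction methods [8] and the adaptive method in [9] converge quadratically near nondegenerate solutions, but solve maximization problems over $Y$. In [10], the dependence on a scalar index is interpolated and a semidefinite program is solved. In contrast, we only minimize the standard functions $\psi_p$ on grids fixed in advance.

Extrapolation along penalty trajectories goes back to [11]. It is applied to the exponential penalty in [12] and to smoothing of polyhedral functions in [13]. There, the target is the solution of the given finite problem, whereas our extrapolation bypasses $x_{\infty,N}$ and recovers $\bar x$. The closest phenomenon we know occurs in optimal transport, where entropic regularization, debiasing, and extrapolation improve error bounds for transport costs computed on grids [14].

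Section 2 shows that the smoothed problem is insensitive to the grid. Section 3 treats a single precision parameter. Section 4 presents the extrapolation algorithm and its complexity. Section 5 treats equally spaced grids.

## 2 Exponential Smoothing on a Grid

We adopt the following assumption throughout.

**Assumption 2.1.** *The function $\phi$ is real analytic on a neighborhood of $\mathbb R^d\times Y$, and there exists an $m>0$ such that $\nabla^2_{xx}\phi(x,y)\succeq mI$ for all $x\in\mathbb R^d$ and $y\in Y$.* □

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\phi$, but not on $p$, $N$, or the order $n$ introduced below. Superscripts denote components of vectors.

Until Section 5, we use the Chebyshev grid

$$Y_N\triangleq\{\cos((2i-1)\pi/(2N))\mid i=1,\dots,N\}^r,\qquad q=N^r.$$

Let $\mathbb T\triangleq(\mathbb R/2\pi\mathbb Z)^r$, with uniform probability measure $d\theta$, and let

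$$\Phi(x,\theta)\triangleq\phi(x,\cos\theta^1,\dots,\cos\theta^r).$$

An average over $Y_N$ equals an average over a shifted lattice in $\mathbb T$ with $2N$ points per coordinate. We compare $\psi_p$ with its integral counterpart (see for example [15]),

$$\Psi_p(x)\triangleq\frac1p\log\int_{\mathbb T}e^{p\Phi(x,\theta)}d\theta,$$

whose minimizer we denote by $\bar x_p$. Let $\mathbb E_{x,p}$ denote expectation under the density proportional to $e^{p\Phi(x,\cdot)}$. Then, $\nabla\Psi_p(x)=\mathbb E_{x,p}\nabla_x\Phi(x,\cdot)$. The following facts are standard.

**Proposition 2.1.** *Suppose that Assumption 2.1 holds.*

*(i) For any grid and any $p>0$, the functions $\Psi,\psi,\Psi_p,\psi_p$ are strongly convex with modulus $m$. Their minimizers lie in $S\triangleq\{x\mid\|x\|\le\max_{y\in Y}\|\nabla_x\phi(0,y)\|/m\}$.*

*(ii) For every bounded set, there exists a $C$ such that for all $x$ in that set and $p\ge2$,*

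$$0\le\Psi(x)-\mathbb E_{x,p}\Phi(x,\cdot)\le\Psi(x)-\Psi_p(x)\le C(\log p)/p. \tag{1}$$

**Proof.** The Hessians of $\psi_p$ and $\Psi_p$ are averages of $\nabla_{xx}^2\phi$ plus $p$ times a covariance matrix; see Lemma 3.1 of [1]. Maxima also preserve the modulus. Each of the four functions has a subgradient at $0$ in the convex hull of the vectors $\nabla_x\phi(0,y)$, which gives (i).

In (ii), $p(\mathbb E_{x,p}\Phi(x,\cdot)-\Psi_p(x))$ is a relative entropy and hence nonnegative. The last inequality follows by restricting the integral to a cube of side $1/p$ around a maximizer, on which $\Phi(x,\cdot)\ge\Psi(x)-C/p$. □

The next result adapts the classical error analysis of the trapezoidal rule [16]. It requires nothing of the maximizers of $\phi(\bar x,\cdot)$.

**Proposition 2.2.** *Suppose that Assumption 2.1 holds. Then, for all $p>0$ and $N\in\mathbb N$,*

$$\|x_{p,N}-\bar x_p\|\le C\exp(-c\min\{N,N^2/p\}). \tag{2}$$

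**Proof.** By compactness, there exists an $\eta_0>0$ such that $\Phi(x,\cdot)$ and $\nabla_x\Phi(x,\cdot)$, $x\in S$, have uniformly bounded holomorphic extensions to $\|\operatorname{Im}\theta\|<2\eta_0$. The first-order Taylor term in an imaginary direction is purely imaginary. Hence, for some $K>0$,

$$\operatorname{Re}\Phi(x,\theta+i\xi)\le\Phi(x,\theta)+K\|\xi\|^2,\qquad\|\xi\|\le\eta_0. \tag{3}$$

Let $x=\bar x_p$, $F_0=e^{p(\Phi(x,\cdot)-\Psi_p(x))}$, and $F_1=F_0\nabla_x\Phi(x,\cdot)$. Then, $\int F_0=1$, $\int F_1=0$, and $\nabla\psi_p(x)$ is the lattice average of $F_1$ divided by that of $F_0$.

Set $\eta=\min\{\eta_0,N/(pK)\}$. Shifting the contour by $-i\eta k/\|k\|$ and using (3), we bound the Fourier coefficients of $F_0$ and $F_1$ at $k\neq0$ by

$$Ce^{pK\eta^2-\eta\|k\|}\le Ce^{N\eta-\eta\|k\|}.$$

The lattice average of $e^{i\langle k,\theta\rangle}$ vanishes unless $k\in2N\mathbb Z^r$. Thus, if $N\eta\ge1$, both lattice averages differ from the integrals by at most

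$$Ce^{N\eta}\sum_{k\in\mathbb Z^r\setminus\{0\}}e^{-2N\eta\|k\|}\le Ce^{-N\eta}.$$

If $N\eta$ exceeds a large constant, then $\|\nabla\psi_p(x)\|\le Ce^{-N\eta}$, and (2) follows from strong convexity. Otherwise, (2) holds because both points lie in $S$. □

Hence, for $p$ somewhat below $N^2$, essentially only the bias $\bar x_p-\bar x$ remains.

## 3 Rate of Convergence for a Single Precision Parameter

From (1) and strong convexity, the bias is $O(\sqrt{(\log p)/p})$. For $p\le N^2$, this bound is no better than $1/N$. In this section, we show that the square root can almost always be removed.

### 3.1 Bias of Smoothed Problem

We need an integration-by-parts inequality that tolerates arbitrary analytic degeneracy. Its proof uses resolution of singularities, a classical tool for Laplace integrals [17].

**Lemma 3.1.** *Suppose that $V\subset\mathbb R^d$ is open and $\Delta:V\times\mathbb T\to[0,\infty)$ is real analytic. Then, almost every $v_0\in V$ has a neighborhood $V_0$ and a constant $C$ such that*

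$$\left\|\int\nabla_v\Delta\;e^{-p\Delta}w\,d\theta\right\|\le C\int\Big(\Delta\cdot w+\frac{w+\|\nabla w\|}{p}\Big)e^{-p\Delta}d\theta \tag{4}$$

*for all $v\in V_0$, $p>0$, and positive $w\in C^1(\mathbb T)$, where $\Delta$ is evaluated at $(v,\theta)$.*

**Proof.** See Appendix A. □

As in [18], we express genericity through linear perturbations of the objective. These do not remove degeneracy of the active set. For example, if $\phi(x,y)=\frac12\|x\|^2+\langle x,y-v\rangle$ and $v\in Y$, then $\bar x=0$ and every $y\in Y$ is active.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. For almost every $v_0\in\mathbb R^d$, the problem with $\phi(x,y)$ replaced by $\phi(x,y)-\langle v_0,x\rangle$ has constants $c,C$ such that*

$$\|x_{p,N}-\bar x\|\le C\Big(\frac{\log p}{p}+\exp(-c\min\{N,N^2/p\})\Big)$$

*for all $p\ge2$ and $N\in\mathbb N$. In particular, if $p=\zeta N^2/\log N$ with fixed $\zeta\in(0,c/2]$, then $\|x_{p,N}-\bar x\|=O(\log^2N/N^2)$.*

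**Proof.** In this proof, $\Psi$, $\Psi_p$, and $\Phi$ refer to the unperturbed problem. Let $X(v)$ minimize $\Psi-\langle v,\cdot\rangle$. Then, $X$ is Lipschitz continuous and is the gradient of the convex conjugate $\Psi^*$.

On each compact box, $\Psi^*$ is obtained from an analytic function by partial maximization and minimization over compact boxes. It is therefore subanalytic, and hence analytic off a closed null set [19]. Let $V$ be an open set of full measure on which $\Psi^*$ is analytic and the symmetric matrix $DX$ has locally constant rank. Define

$$\Delta(v,\theta)\triangleq\Psi(X(v))-\Phi(X(v),\theta)\ge0.$$

Since $\Psi(X(v))=\langle v,X(v)\rangle-\Psi^*(v)$, this function is analytic on $V\times\mathbb T$, and

$$\nabla_v\Delta(v,\theta)=DX(v)\big(v-\nabla_x\Phi(X(v),\theta)\big). \tag{5}$$

Fix $v_0$ and $V_0$ as in Lemma 3.1, and let $T$ be the range of $DX(v_0)$. Shrink $V_0$ so that $DX$ is bounded on it and

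$$\|DX(v)u\|\ge c\|u\|\qquad\text{for all }v\in V_0,\ u\in T. \tag{6}$$

By the constant rank theorem, the level sets of $X$ foliate a neighborhood of $v_0$ and are transversal to $v_0+T$. Hence, there exists a $\rho>0$ such that

$$X(\{v'\mid\|v'-v_0\|\le\rho\})\subset X(V_0\cap(v_0+T)). \tag{7}$$

Let $x$ minimize $\Psi_p-\langle v_0,\cdot\rangle$, and set $\epsilon=(\log p)/p$. By Proposition 2.2, it suffices to show that $\|x-X(v_0)\|\le C\epsilon$.

By (1) and $\Psi_p\le\Psi$, the point $x$ minimizes $\Psi-\langle v_0,\cdot\rangle$ to within $C\epsilon$. Following [20], let $x'$ minimize

$$\Psi-\langle v_0,\cdot\rangle+\rho\|\cdot-x\|.$$

Comparing the values at $x'$ and $x$ gives $\|x'-x\|\le C\epsilon$. The optimality condition gives $x'=X(v')$ for some $v'$ with $\|v'-v_0\|\le\rho$. By (7), $x'=X(v)$ for some $v\in V_0\cap(v_0+T)$.

We apply (4) at this $v$, with $w=\exp(p[\Phi(x,\cdot)-\Phi(x',\cdot)])$. Then, $e^{-p\Delta}w$ is proportional to $e^{p\Phi(x,\cdot)}$, and $\|\nabla w\|\le Cp\epsilon w$. Moreover, (1) and $\|x'-x\|\le C\epsilon$ give $\mathbb E_{x,p}\Delta(v,\cdot)\le C\epsilon$. Thus,

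$$\|\mathbb E_{x,p}\nabla_v\Delta(v,\cdot)\|\le C\epsilon.$$

Since $\mathbb E_{x,p}\nabla_x\Phi(x,\cdot)=v_0$, we have $\|\mathbb E_{x,p}\nabla_x\Phi(x',\cdot)-v_0\|\le C\epsilon$. It follows from (5) that $\|DX(v)(v-v_0)\|\le C\epsilon$, and from (6) that $\|v-v_0\|\le C\epsilon$. Consequently,

$$\|x-X(v_0)\|\le\|x-x'\|+\|X(v)-X(v_0)\|\le C\epsilon.\qquad\square$$

If $c$ is unknown, the choice $p=N^{2-\nu}$, $\nu\in(0,1)$, gives error $O(N^{\nu-2}\log N)$.

The gain is due to smoothing and not to the perturbation. To see this, let $\phi(x,y)=\frac12x^2+xy-\frac12y^2-vx$ with $|v|<2$, so that $\bar x=v/2$. The point $x_{\infty,N}$ is either a midpoint of two adjacent grid points or of the form $v-y_j$. Its error is therefore at least the distance from $v/2$ to a set of $2N-1$ points. For each $N$, that distance is at least $1/(4N)$ for at least half of all $v$.

### 3.2 Nondegenerate Problems

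We obtain more under the usual assumption of local reduction methods [8].

**Assumption 3.1.** *The function $\phi(\bar x,\cdot)$ has finitely many maximizers $\bar y_1,\dots,\bar y_L$ on $Y$, and the following hold.*

*(i) At each $\bar y_\ell$, the partial derivatives in the coordinates equal to $\pm1$ are nonzero, and the Hessian in the other $r_\ell$ coordinates is negative definite.*

*(ii) The vectors $\nabla_x\phi(\bar x,\bar y_\ell)$ are affinely independent, and $0$ is a convex combination of them with positive weights $\bar\lambda^\ell$.* □

Let $g_\ell(x)$ be the maximum of $\phi(x,\cdot)$ over a small neighborhood of $\bar y_\ell$ in $Y$. Near $\bar x$, the functions $g_\ell$ are analytic, $\nabla^2g_\ell\succeq mI$, and $\Psi=\max_\ell g_\ell$. Also, $\nabla g_\ell(\bar x)=\nabla_x\phi(\bar x,\bar y_\ell)$.

We write $\tau\triangleq1/p$ and fix a sufficiently small ball $B\subset\mathbb C^d$ centered at $\bar x$. A function $b(x,\tau)$ is *$(\rho,M)$-admissible* if it is holomorphic on $B\times\{|\tau|<\rho\}$, bounded there by $M$, and real for real arguments. For smooth functions $Z$ and $\tilde Z$ of $x$, we write $Z\approx_\delta\tilde Z$ if

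$$|Z-\tilde Z|+\tau\|\nabla Z-\nabla\tilde Z\|\le\delta\tilde Z\qquad\text{on }B\cap\mathbb R^d.$$

This relation is preserved under addition. The next lemma is Laplace's method with explicit dependence on the order, in the manner of [21].

**Lemma 3.2.** *Suppose that $U\subset\mathbb R^\nu$ is a closed cube, $F$ is real analytic near $\{\bar x\}\times U$, and $F(\bar x,\cdot)$ has a unique maximizer on $U$, which is interior and has negative definite Hessian. Let $g(x)=\max_UF(x,\cdot)$. Then, there exists a $C$ such that for every $n\in\mathbb N$, some $(1/(Cn),C)$-admissible $b$ satisfies*

$$\tau^{-\nu/2}\int_Ue^{F(\cdot,u)/\tau}du\ \approx_{(Cn\tau)^n}\ e^{g/\tau+b(\cdot,\tau)},\qquad0<\tau<1/(Cn).$$

**Proof.** For $\nu=0$, take $b=0$. Otherwise, the Morse lemma with parameters gives an analytic change of variables $u=\Theta(x,s)$ near the maximizer such that $F=g(x)-\|s\|^2/2$. Let $J(x,s)$ be $(2\pi)^{\nu/2}$ times its Jacobian determinant, with the sign chosen so that $J(\bar x,0)>0$.

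Let $B'$ be the ball concentric with $B$ of twice the radius. For small $B$ and $\rho_0>0$, $J$ is holomorphic and bounded on $B'\times\{\|s\|\le2\rho_0\}$, and $|J(x,0)-J(\bar x,0)|\le J(\bar x,0)/4$ on $B'$.

For real $x$, the part of $U$ outside the image of $\{\|s\|\le\rho_0\}$ moves smoothly with $x$, and $F\le g(x)-c$ on its closure. Its contribution to the left-hand side, and to $\tau$ times the gradient, is at most

$$Ce^{(g(x)-c/2)/\tau}\le(Cn\tau)^ne^{g(x)/\tau},$$

where we use $e^{-a}\le(n/a)^n$ for $a>0$. The remaining part equals $e^{g(x)/\tau}I(x,\tau)$, where, for a standard normal vector $G$,

$$I(x,\tau)=\mathbb E\big[J(x,\sqrt\tau G)\mathbf 1\{\sqrt\tau\|G\|\le\rho_0\}\big].$$

Let $J_i$ be the homogeneous term of degree $i$ in the Taylor series of $J$ in $s$. Cauchy's estimate gives $|J_i(x,s)|\le C(\|s\|/(2\rho_0))^i$. Considering $\|s\|\le\rho_0$ and $\|s\|>\rho_0$ separately, we obtain for all real $s$ that

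$$\Big|J(x,s)\mathbf 1\{\|s\|\le\rho_0\}-\sum_{i<2n}J_i(x,s)\Big|\le C(\|s\|/\rho_0)^{2n}.$$

Odd terms have mean zero, and $\mathbb E\|G\|^{2i}\le((\nu+2)i)^i$. Hence, the polynomial

$$A(x,\tau)\triangleq\sum_{i<n}\tau^i\,\mathbb EJ_{2i}(x,G)$$

satisfies $|I-A|\le(Cn\tau)^n$ on $B'$. By Cauchy's estimate, a bound of the same form holds for $\nabla_x(I-A)$ on $B$.

Finally, for complex $\tau$,

$$|A(x,\tau)-J(x,0)|\le\sum_{1\le i<n}(Cn|\tau|)^i.$$

If $n|\tau|$ is below a small constant, then $|A-J(\bar x,0)|\le J(\bar x,0)/2$. Thus, $b=\log A$ has the stated properties. □

**Lemma 3.3.** *Suppose that Assumptions 2.1 and 3.1 hold. There exist $c_0,C>0$ with the following property. Let $b_1,\dots,b_L$ be $(\rho,M)$-admissible, with $M\ge1$ and $\rho M\le c_0$, and let $n\in\mathbb N$. Then, there exists a polynomial $R$ of degree less than $n$, with $R(0)=\bar x$, such that*

$$\|x-R(\tau)\|\le C\big((\tau/\rho)^n+\delta\big)$$

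*whenever $0<\tau\le\rho/2$, $x\in S$ minimizes a smooth function $\tau\log Z$ that is strongly convex with modulus $m$, and*

$$Z\approx_\delta\tilde Z\triangleq\sum_\ell e^{g_\ell/\tau+b_\ell(\cdot,\tau)}.$$

**Proof.** Consider the following equations in $\xi=(u,\lambda,z)\in\mathbb C^d\times\mathbb C^L\times\mathbb C$:

$$\sum_\ell\lambda^\ell\big(\nabla g_\ell(u)+\tau\nabla_xb_\ell(u,\tau)\big)=0,\qquad\sum_\ell\lambda^\ell=1,$$

$$g_\ell(u)+\tau b_\ell(u,\tau)-\tau\log\lambda^\ell=z,\qquad\ell=1,\dots,L.$$

We write them as $H_0(\xi)+\tau H_1(\xi,\tau)=0$. The point $\bar\xi=(\bar x,\bar\lambda,\Psi(\bar x))$ is a zero of $H_0$.

The matrix $DH_0(\bar\xi)$ is nonsingular. Indeed, a null vector $(\dot u,\dot\lambda,\dot z)$ satisfies

$$\sum_\ell\bar\lambda^\ell\nabla^2g_\ell(\bar x)\dot u+\sum_\ell\dot\lambda^\ell\nabla g_\ell(\bar x)=0,\qquad\sum_\ell\dot\lambda^\ell=0,\qquad\langle\nabla g_\ell(\bar x),\dot u\rangle=\dot z.$$

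The inner product of the first equation with $\dot u$ gives $\dot u=0$. Then, $\dot z=0$, and affine independence gives $\dot\lambda=0$.

By Cauchy's estimates, $H_1$ and $D_\xi H_1$ are bounded by $CM$ on a fixed ball about $\bar\xi$. For small $c_0$, the map

$$\xi\mapsto\xi-DH_0(\bar\xi)^{-1}\big(H_0(\xi)+\tau H_1(\xi,\tau)\big)$$

is therefore a uniform contraction of a fixed smaller ball, for all $|\tau|<\rho$. The first component $u(\tau)$ of its fixed point is holomorphic, lies in $B$, is real for real $\tau$, and satisfies $u(0)=\bar x$. Its Taylor polynomial $R$ of degree $n-1$ satisfies $\|u(\tau)-R(\tau)\|\le C(\tau/\rho)^n$ for $0<\tau\le\rho/2$.

For such $\tau$, the last $L$ equations make $\lambda^\ell$ proportional to the terms of $\tilde Z$. The first equation then states that $\nabla\tilde Z(u(\tau))=0$. If $\delta\le1/2$, it follows that $\|\tau\nabla\log Z(u(\tau))\|\le2\delta$, and so $\|x-u(\tau)\|\le2\delta/m$. If $\delta>1/2$, then $\|x-u(\tau)\|\le C\delta$ because $S$ and $B$ are bounded. □

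**Proposition 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold. There exists a $C_1\ge1$ such that for every $n\in\mathbb N$, some polynomial $R_n$ of degree less than $n$ satisfies $R_n(0)=\bar x$ and*

$$\|\bar x_p-R_n(1/p)\|\le(C_1n/p)^n\qquad\text{for all }p\ge C_1n. \tag{8}$$

**Proof.** Each $\bar y_\ell$ has $2^{r_\ell}$ preimages in $\mathbb T$, related by reflections that leave $\Phi$ unchanged. At each preimage, $\nabla_{\theta\theta}^2\Phi(\bar x,\cdot)$ is block diagonal. A coordinate with $\bar y_\ell^i=\pm1$ contributes the entry $-|\partial\phi/\partial y^i|$. The remaining block is congruent to the Hessian in Assumption 3.1(i). Hence, the matrix is negative definite.

We apply Lemma 3.2 to small cubes around the preimages. Outside these cubes, $\Phi(x,\cdot)\le\Psi(x)-c$ for $x$ near $\bar x$, and that region is estimated as in the proof of Lemma 3.2. Absorbing constant factors in $b_\ell$, we obtain

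$$\tau^{-r/2}\int e^{\Phi(\cdot,\theta)/\tau}d\theta\ \approx_{(Cn\tau)^n}\ \sum_\ell e^{g_\ell/\tau+b_\ell(\cdot,\tau)}.$$

The result follows from Lemma 3.3, with $M$ constant and $\rho$ a small multiple of $1/n$. □

Combining (2) with (8) for $n=1$ gives the following result. For $p<C_1$, it holds because $S$ is bounded.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold. Then, for all $p>0$ and $N\in\mathbb N$,*

$$\|x_{p,N}-\bar x\|\le C\big(1/p+\exp(-c\min\{N,N^2/p\})\big).$$

*If $p=\zeta N^2/\log N$ with fixed $\zeta\in(0,c/2]$, then $\|x_{p,N}-\bar x\|=O(\log N/N^2)$.* □

### 3.3 Optimal Parameter Choice

We next show that this rate is sharp and that it determines the order of $p$. Let $r=1$, $x=(a,b)$, and

$$\phi(x,y)=\tfrac12(a^2+b^2)+az+(b-\tfrac12)z^2,\qquad z\triangleq y-1/\sqrt2. \tag{9}$$

Then, $\Psi(x)\ge\|x\|^2/2$ and $\Psi(0)=0$. Thus, $\bar x=0$, and Assumptions 2.1 and 3.1 hold.

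**Theorem 3.3.** *For the problem (9), let $E\triangleq\|x_{p,N}-\bar x\|$. The following hold for all sufficiently large odd $N$.*

*(i) If $CN^2\le p\le\infty$, then $E\ge c/N$.*

*(ii) For every $p\in(0,\infty]$, $E\ge c\log N/N^2$. Moreover, any choice of $p=p(N)$ that achieves $E=O(\log N/N^2)$ is of exact order $N^2/\log N$.*

*(iii) Add $\frac12w^2+w\tilde y^2-\tilde y^4$ to (9), where $w$ is a third variable and $\tilde y\in[-1,1]$ a second index. The resulting problem satisfies Assumption 2.1 and has $E\ge c/N$ for every $p\in(0,\infty]$.*

**Proof.** See Appendix B. □

Thus, raising $p$ from its best value to infinity can increase the error by a factor of order $N/\log N$. Part (iii) shows that the exceptional null set in Theorem 3.1 can be nonempty.

## 4 Extrapolation Algorithm and Run-Time Complexity

By Theorem 3.3, a single precision parameter cannot give more than second-order accuracy in general. However, for $p\le N$, the grid affects $x_{p,N}$ only by $O(e^{-cN})$, while the bias is nearly a polynomial in $1/p$. We therefore extrapolate from that range. For $i=0,\dots,n$, let

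$$p_{n,i}\triangleq\frac{Nn}{n+i},\qquad\omega_{n,i}\triangleq\prod_{\substack{0\le j\le n\\j\ne i}}\frac{n+j}{j-i}=(-1)^i\frac n{n+i}\binom{2n}n\binom ni.$$

These are the Lagrange weights at $0$ for the nodes $1/p_{n,i}$. Hence, for every polynomial $R$ of degree at most $n$,

$$\sum_i\omega_{n,i}R(1/p_{n,i})=R(0),\qquad\sum_i|\omega_{n,i}|\le8^n. \tag{10}$$

The best order $n$ depends on unknown constants, so the algorithm selects it adaptively.

**Algorithm 4.1.**

**Data:** $N\ge2$.

**Step 1.** Set $n=1$, and compute $\hat x_1$ by Subroutine 4.1.

**Step 2.** If $2n>N$, return $\hat x_n$. Else, compute $\hat x_{2n}$ by Subroutine 4.1.

**Step 3.** If $\|\hat x_{2n}-\hat x_n\|\le2^{-n}$, replace $n$ by $2n$ and go to Step 2. Else, return $\hat x_n$. □

**Subroutine 4.1.** Given $n$, for $i=0,\dots,n$, apply the Armijo Gradient Method to $(P_{p_{n,i}})$, starting from $0$, until the gradient norm is at most $2^{-N}$. Denote the result by $x^{(i)}$, reusing it if that precision has occurred before. Set $\hat x_n=\sum_i\omega_{n,i}x^{(i)}$. □

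**Theorem 4.1.** *Suppose that Assumptions 2.1 and 3.1 hold. Then, Algorithm 4.1 performs $O(N^3)$ gradient iterations and returns a point $\hat x$ with*

$$\|\hat x-\bar x\|+\Psi(\hat x)-\Psi(\bar x)\le Ce^{-cN}.$$

*Hence, as $t\downarrow0$, error $t$ is attained with $q=O(\log^r(1/t))$ functions, precision parameters $O(\log(1/t))$, and $O(\log^{r+3}(1/t))$ evaluations of gradients $\nabla f^j$.*

**Proof.** All precision parameters lie in $[N/2,N]$. By (2), (8), and the stopping test in Subroutine 4.1,

$$\|x^{(i)}-R_n(1/p_{n,i})\|\le(2C_1n/N)^n+Ce^{-cN}\qquad\text{if }n\le N/(2C_1).$$

In view of (10),

$$\|\hat x_n-\bar x\|\le(16C_1n/N)^n+C8^ne^{-cN}.$$

Let $\gamma=\min\{1/(128C_1),c/(2\log32)\}$. For large $N$ and all $n\le\gamma N$, each term on the right is at most $4^{-n}/2$. The test in Step 3 therefore succeeds whenever $2n\le\gamma N$, since $4^{-n}+4^{-2n}\le2^{-n}$.

Thus, the algorithm reaches the largest power of two $n_0\le\gamma N$. Later accepted steps have total length at most $\sum_{n\ge n_0}2^{-n}$. Consequently,

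$$\|\hat x-\bar x\|\le4^{-n_0}+2^{1-n_0}\le3\cdot2^{-\gamma N/2}.$$

The bound on the objective follows from local Lipschitz continuity of $\Psi$. The finitely many remaining $N$ are absorbed in $C$.

The precision parameters for $n$ are among those for $2n$, so at most $N+1$ smoothed problems are solved. By Lemma 3.2 and Proposition 3.2 of [1], for $p\ge1$, $\nabla\psi_p$ is Lipschitz with constant $Cp$ on bounded sets, and each Armijo iteration multiplies the optimality gap by at most $1-c/p$. These constants do not depend on the grid. The initial gap is at most $\|\nabla\psi_p(0)\|^2/(2m)\le C$. By strong convexity, the gradient norm after $k$ iterations is therefore at most $Cp(1-c/p)^{k/2}$. Each problem thus requires $O(N^2)$ iterations, and each iteration evaluates $N^r$ gradients. □

The next result shows that the functions in $(P)$ do not contain enough information for a faster than geometric rate, even with unlimited computation.

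**Theorem 4.2.** *Let $d=1$ and $r\in\mathbb N$. Consider any rule that assigns a point to $N$ and the functions $\phi(\cdot,y)$, $y\in Y_N$. Then, there exists a problem satisfying Assumptions 2.1 and 3.1 for which that point is at distance at least $4^{-N}/2$ from $\bar x$ for infinitely many $N$.*

**Proof.** Let $N_k=3^k$, let $T_N$ be the Chebyshev polynomial of degree $N$, and let $\bar y=(1/2,0,\dots,0)$. For signs $\sigma_k$, define

$$u=\sum_{k\ge1}\sigma_k4^{-N_k}T_{N_k},\qquad\phi(x,y)=\tfrac12(x-u(y^1))^2-\tfrac12\|y-\bar y\|^2.$$

The series converges on a complex neighborhood of $[-1,1]$, and $|u'|\le\sum_kN_k^24^{-N_k}<1/2$ on $[-1,1]$. Hence,

$$\phi(u(1/2),y)\le-\tfrac38\|y-\bar y\|^2,\qquad\Psi(x)\ge\tfrac12(x-u(1/2))^2.$$

Both assumptions therefore hold, and $\bar x=u(1/2)=-\sum_k\sigma_k4^{-N_k}$.

For $i\ge k$, $T_{N_i}$ vanishes at the $N_k$ Chebyshev points. The output of the rule for $N=N_k$ thus depends only on $\sigma_1,\dots,\sigma_{k-1}$. Choose $\sigma_k$ recursively so that this output is at distance at least $4^{-N_k}$ from $-\sum_{i\le k}\sigma_i4^{-N_i}$. The remaining terms of the series total at most $4^{-N_k}/2$. □

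## 5 Equally Spaced Grids

The experiments in [1] use equally spaced points. In this section, $x_{p,N}$ refers to the grid $\{-1+2i/N\mid i=0,\dots,N\}^r$. Maximizers on faces of different dimensions then receive weights that depend on $N^2/p$. We therefore extrapolate over several grids with that ratio held fixed.

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 3.1 hold.*

*(i) If $p=\zeta N^2/\log N$ with a sufficiently small fixed $\zeta>0$, then*

$$\|x_{p,N}-\bar x\|=O(\log N\log\log N/N^2).$$

*(ii) For $n\ge2$ and $i=0,\dots,n$, let $N_i=(n+i)\lceil n\log^2n\rceil$, $p_i=N_i^2/(n\log n)$, and $\omega_i=\prod_{j\ne i}N_i^2/(N_i^2-N_j^2)$. Then,*

$$\Big\|\sum_{i=0}^n\omega_ix_{p_i,N_i}-\bar x\Big\|\le C\exp\big(-c\sqrt{N_n}\big).$$

**Proof.** Let $h=2/N$ and $\kappa=N^2/p$. We claim that for $\max\{CN,Cn\}\le p\le N^2$,

$$\sum_je^{pf^j}\ \approx_\delta\ \sum_\ell(\kappa/4)^{r_\ell/2}e^{pg_\ell+b_\ell(\cdot,1/p)},\qquad\delta=(Cn/p)^n+CN^r(e^{-c\kappa}+e^{-cp/N}), \tag{11}$$

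where the $b_\ell$ are $(1/(Cn),C)$-admissible and do not depend on $N$.

Let $U_\ell$ be a small cube around $\bar y_\ell$ in its $r_\ell$-dimensional face of $Y$, and let $x$ be near $\bar x$. A grid point outside these cubes is either bounded away from all $\bar y_\ell$, or is near some $\bar y_\ell$ and at least $h$ off its face. By Assumption 3.1(i), it satisfies $\phi\le\Psi(x)-c/N$. Since the right-hand sum in (11) is at least $ce^{p\Psi(x)}$, these points are covered by $\delta$. Moving the sides of $U_\ell$ to adjacent grid midpoints is also covered, because $\phi\le\Psi(x)-c$ near those sides.

Let $F$ be holomorphic on a rectangle $[a,a']+i[-\eta,\eta]$ of bounded size, where $a$ and $a'$ are grid midpoints. Integrating $F(z)\cot(\pi(z+1)/h)$ around its boundary gives the standard estimate (compare [16])

$$\Big|h\sum_{a<y_j<a'}F(y_j)-\int_a^{a'}F\Big|\le C\max_{\text{vertical sides}}|F|+\frac{C}{e^{2\pi\eta/h}-1}\max_{\text{horizontal sides}}|F|.$$

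We apply this to $e^{p\phi}$ and $e^{p\phi}\nabla_x\phi$, one coordinate of $U_\ell$ at a time. Inequality (3) also holds for $\phi$, with suitable $K$ and $\eta_0$. We take $\eta=\pi/(pKh)$, which is small when $p\ge CN$. The right-hand side is then at most $Ce^{p\Psi(x)}(e^{-cp}+e^{-c\kappa})$. We may therefore replace each sum over $U_\ell$ by $h^{-r_\ell}\int_{U_\ell}$, and Lemma 3.2 gives (11).

We now absorb $(r_\ell/2)\log(\kappa/4)$ in $b_\ell$, and apply Lemma 3.3 with $M=C(1+\log\kappa)$ and $\rho=c/\max\{n,M\}$.

For (i), take $n=1$. Since $\kappa=(\log N)/\zeta$, a small $\zeta$ gives $\delta=O(1/p)$. The error is then $O(M/p)$, as claimed.

For (ii), all grids have $\kappa=n\log n$, so they share one polynomial $R$. Moreover, $\kappa^2\le N_i\le C\kappa^2$, $p_i/N_i\ge\kappa$, and $\rho\ge c/n$. Hence, for large $n$,

$$\|x_{p_i,N_i}-R(1/p_i)\|\le(Cn/\kappa^3)^n+C\kappa^{2r}e^{-c\kappa}\le Ce^{-c\kappa}.$$

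The $\omega_i$ are the Lagrange weights at $0$ for the nodes $1/p_i$. Each factor of $\omega_i$ is at most $2n/|i-j|$ in absolute value, so

$$\sum_i|\omega_i|\le(4n)^n/n!\le(4e)^n=e^{o(\kappa)}.$$

Since $\kappa\ge c\sqrt{N_n}$, the result follows. □

## 6 Conclusions

When a finite minimax problem samples an analytic semi-infinite one, its smoothed solutions can be more accurate than its exact solution. On Chebyshev grids, one well-chosen precision parameter nearly doubles the worst-case order of convergence of the solution, for almost every linear perturbation. For nondegenerate problems, extrapolation from low precisions gives geometric convergence in both solution and value, with only logarithmic ill-conditioning.

The constants depend on the problem, and the gain from a single precision parameter is established for the solution only. The extrapolation weights may amplify rounding errors by up to $8^n$, and we have not carried out numerical tests. It remains open whether extrapolation succeeds in the generality of Theorem 3.1.

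## Appendix A. Proof of Lemma 3.1

**Proof.** By countable covering, we may take $V$ to be a ball whose closure lies in the original domain. The case $\Delta\equiv0$ is trivial. Otherwise, the points $v$ with $\Delta(v,\cdot)\equiv0$ form a closed null set, which we avoid when choosing $v_0$ and $V_0$. For every other $v$, the set $\{\Delta(v,\cdot)>0\}$ has full measure in $\mathbb T$.

We use resolution of singularities in the following form [22, 23]. There exist a real analytic manifold $\mathcal M$ and a proper analytic map $\Pi:\mathcal M\to V\times\mathbb T$ such that:

(a) $\Pi$ maps $\{\Delta\circ\Pi>0\}$ diffeomorphically onto $\{\Delta>0\}$;

(b) $\mathcal M$ is covered by countably many charts, in each of which both $\Delta\circ\Pi$ and $\det D\Pi$ are monomials times nonvanishing analytic functions.

Let $\Pi_V$ be the $V$-component of $\Pi$. It is proper because $\mathbb T$ is compact. By Sard's theorem, almost every $v_0$ is a regular value of the restriction of $\Pi_V$ to every coordinate subspace of every chart, including the whole chart. Fix such a $v_0$ and a coordinate vector $e\in\mathbb R^d$.

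Consider a point of the compact set $\Pi_V^{-1}(v_0)$ and a chart containing it. By regularity, the partial derivatives of $\Pi_V$ in the coordinates that are nonzero at this point span $\mathbb R^d$. Hence, near the point, there exists a smooth vector field $\xi$ with $D\Pi_V\,\xi=e$ that has components only in those coordinates. By (b),

$$\xi(\Delta\circ\Pi)=\alpha\cdot(\Delta\circ\Pi),\qquad\mathcal L_\xi\Omega=\beta\,\Omega, \tag{12}$$

for smooth functions $\alpha$ and $\beta$. Here, $\Omega$ is the pullback of the volume form of $V\times\mathbb T$, and $\mathcal L_\xi$ is the Lie derivative.

The form of (12) is preserved under sums and under multiplication of $\xi$ by smooth functions. A partition of unity therefore gives one field satisfying (12) and $D\Pi_V\,\xi=e$ on a neighborhood of $\Pi_V^{-1}(v_0)$. By properness, that neighborhood contains the compact preimage of a closed ball about $v_0$. On this preimage, $\alpha$, $\beta$, and $D\Pi\,\xi$ are bounded. Let $V_0$ be a smaller concentric ball.

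For $v\in V_0$ and small $|s|$, the flow of $\xi$ maps $\Pi_V^{-1}(v)$ bijectively onto $\Pi_V^{-1}(v+se)$. By (12), it preserves $\{\Delta\circ\Pi>0\}$. By (a), it descends to the flow of a bounded field $(e,\chi)$ on $\{\Delta>0\}$, with $\operatorname{div}_\theta\chi=\beta$. This yields diffeomorphisms

$$\Theta_s:\{\Delta(v,\cdot)>0\}\to\{\Delta(v+se,\cdot)>0\}$$

between sets of full measure. Hence,

$$\int e^{-p\Delta(v+se,\theta)}w(\theta)\,d\theta=\int e^{-p\Delta(v+se,\Theta_s(\theta))}w(\Theta_s(\theta))\det D\Theta_s(\theta)\,d\theta.$$

Along the flow, the logarithmic derivatives of $\Delta$ and $\det D\Theta_s$ are $\alpha$ and $\beta$. The $s$-derivatives of both integrands are thus bounded, and differentiation at $s=0$ gives

$$-p\int\langle\nabla_v\Delta,e\rangle e^{-p\Delta}w\,d\theta=\int\big(-p\alpha\Delta\cdot w+\langle\chi,\nabla w\rangle+\beta w\big)e^{-p\Delta}d\theta.$$

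Dividing by $p$ and letting $e$ range over the coordinate vectors gives (4). □

## Appendix B. Proof of Theorem 3.3

**Proof.** Let $h=\pi/N$. Since $N$ is odd, the grid angles are $\pi/4+\sigma kh$ for a sign $\sigma$, where $k$ ranges over an interval of $\mathbb Z+1/4$ containing all such $k$ with $|k|\le N/5$. Let $z_k$ be the corresponding values of $z$. The optimality conditions for $x_{p,N}=(a,b)$ are

$$a=-\sum_k\mu_kz_k,\qquad b=-\sum_k\mu_kz_k^2,$$

where the weights $\mu_k$ sum to one and are proportional to $e^{-su_k^2}$, with

$$u_k=-\frac{\sigma\sqrt2}{h}\Big(z_k-\frac a{1-2b}\Big),\qquad s=\frac{ph^2(1-2b)}4.$$

For $p=\infty$, the weights are supported where $|u_k|$ is smallest.

Suppose that $E\le\epsilon_0h$ for a sufficiently small constant $\epsilon_0$. Since $b\le0$, we have $ph^2/4\le s\le ph^2$. Moreover, $u_k$ increases with $k$, and

$$u_k=k+O(hk^2+E/h),\qquad c|k|\le|u_k|\le C|k|. \tag{13}$$

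The optimality conditions give

$$\Big|\sum_k\mu_ku_k\Big|\le3E/h,\qquad\sum_k\mu_ku_k^2\le8E/h^2. \tag{14}$$

(i) By (13) and monotonicity, $u_{1/4}\in[0.24,0.26]$, while $|u_k|\ge\max\{0.7,c|k|\}$ for all other $k$. Hence, there exists a constant $s_0$ such that $s\ge s_0$ implies $\sum_k\mu_ku_k\ge1/8$. This contradicts (14) if $\epsilon_0<1/24$. Thus, $E\le\epsilon_0h$ forces $s<s_0$, which proves (i).

(ii) Suppose that $E\le A\log N/N^2$ for a fixed $A$. For large $N$, we then have $s<s_0$. Let $W=\min\{s^{-1/2},N/5\}$. The numbers $e^{-su_k^2}$ are at most one, and are bounded below for $|k|\le W$. For $W$ above a constant, every $\mu_k$ is therefore at most $C/W$, and so $\sum_k\mu_ku_k^2\ge cW^2$. For bounded $W$, the same inequality follows from (13). By (14), we must have $W=s^{-1/2}$ and

$$1/s\le CE/h^2=O(\log N). \tag{15}$$

It follows that the terms with $|k|>\log^2N$ are smaller in total than any power of $1/N$. Applying (13) to the other terms gives

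$$\sum_k\mu_ku_k=M(s)+O\Big(\frac{\log^8N}N\Big),\qquad M(s)\triangleq\frac{\sum_{k\in\mathbb Z+1/4}ke^{-sk^2}}{\sum_{k\in\mathbb Z+1/4}e^{-sk^2}}.$$

By (14), $M(s)\le N^{-1/2}$ for large $N$.

Let $\varrho=e^{-\pi^2/s}$. Poisson summation and the Jacobi triple product give

$$\sum_{j\in\mathbb Z}e^{-s(j+\alpha)^2}=\sqrt{\pi/s}\prod_{j\ge1}(1-\varrho^{2j})\big(1+2\varrho^{2j-1}\cos2\pi\alpha+\varrho^{4j-2}\big).$$

Taking the logarithmic derivative at $\alpha=1/4$, we obtain

$$M(s)=\frac{2\pi}s\sum_{j\ge1}\frac{\varrho^{2j-1}}{1+\varrho^{4j-2}}\ge\frac\pi{s_0}e^{-\pi^2/s}.$$

Thus, $1/s\ge c\log N$. Together with (15), this shows that $E\ge c\log N/N^2$ and that $p$ is of exact order $N^2/\log N$. Taking $A=1$ gives the lower bound for every $p$.

(iii) The solution of the enlarged problem is still $0$, and its smoothed objective separates into a function of $(a,b)$ and a function of $w$. For $p\ge CN^2$, part (i) applies. For $p<CN^2$, optimality gives

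$$-w=\sum_j\mu_j\tilde y_j^2,\qquad\mu_j\propto\exp\big(-p(|w|\tilde y_j^2+\tilde y_j^4)\big).$$

If $|w|>1/N$, we are done. Otherwise, these exponentials are at most one, and are bounded below at the grid points with $\tilde y_j^2\le1/N$, whose number is of order $\sqrt N$. Hence, $\mu_j\le C/\sqrt N$ for all $j$. At least half of the weight then lies on points with $|\tilde y_j|\ge c/\sqrt N$, and so $E\ge|w|\ge c/N$. □
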